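# Nonsmooth Equality Constraints in the Dubovitskii–Milyutin Formalism: The Exact Hypothesis on the Operator Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halkin's separation theorem covers $m$ differentiable equality constraints and one operator constraint having a convex approximation of order $m+1$. We add $q$ equality constraints which are only continuous, each described by convex approximations of its two sides, and we replace Halkin's approximation by a weaker one, called essential. The theorem then holds with order $2^q+m$. More generally, it holds with order $f+m$ when the nonsmooth constraints are approximated along the facet normals of a polytope with $f$ vertices. For every polytope, this order is the least possible, even for Lipschitz constraints in finite dimensions. Essential approximations are exactly those for which the theorem holds, provided that finitely many free real variables may be adjoined. An abstract maximum principle in normed spaces follows.

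## 1. Introduction

Halkin (Ref. 1) extended the formalism of Dubovitskii and Milyutin (Ref. 2) to problems with $m$ differentiable equality constraints and an operator constraint. Of the operator constraint he requires only that it contain approximate copies of simplices with at most $m+1$ vertices, an idea developed also by Neustadt (Ref. 3).

Later work has relaxed both kinds of constraints. Nonsmooth equations were studied by Pshenichnyi and Khachatryan (Refs. 4–5). Ioffe (Ref. 6) proved a multiplier rule with Michel–Penot subdifferentials for Lipschitz data and a closed convex constraint set. Dolgopolik (Ref. 7) used separate convex approximations of a quasidifferentiable constraint and of its negative, under a constraint qualification. For the operator constraint, the tents of Boltyanskii (Ref. 8) were generalized to the approximating multicones of Sussmann (Ref. 9) and of Palladino and Rampazzo (Ref. 10).

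In this paper, we prove a separation theorem which allows both relaxations at once, and we determine what it requires of the operator constraint. Theorem 2.2 gives the exact number of vertices, and Theorem 2.3 gives the exact class of approximations. To our knowledge, neither question has been answered before. The idea of approximating an equation from its two sides is not claimed as new. The existence argument is of Poincaré–Miranda type, and the coincidence property in Definition 2.5 is that of Holsztyński's universal maps (Ref. 11).

We consider finitely many scalar equations and one operator constraint. Our results do not contain the rules based on Clarke's tangent cone to an arbitrary closed set (Ref. 12). Bressan (Ref. 13) has shown that this cone cannot in general be combined with tents.

## 2. Problem Statement and Theorems

Let $X$ be a real normed space. As in Ref. 1, optimality is expressed by saying that finitely many subsets of $X$ have no common point. A finite family of convex sets $\Omega_i$ is *separated* if there are continuous linear functionals $\omega_i$, not all zero, with $\sum\omega_i=0$ and $\omega_i\ge0$ on $\Omega_i$. We write $\Delta_l=\{t\in R^l:t_i\ge0,\ \sum t_i=1\}$.

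**Definition 2.1** (Ref. 1). An open convex set $\Omega$ with $0\in\bar\Omega$ is an *interior convex approximation* to $S$ if every $\bar x\in\Omega$ has an $\epsilon>0$ such that $\eta x\in S$ for $|x-\bar x|<\epsilon$ and $0<\eta<\epsilon$.

**Definition 2.2** (Ref. 1). The kernel of a nonzero continuous linear functional $h$ is a *tangent approximation* to $S$ if there is a continuous real function $\varphi$ on a neighborhood of $0$ such that $\varphi^{-1}(0)\subset S$ and
$$\lim_{x\to\bar x,\ \epsilon\to0+}\varphi(\epsilon x)/\epsilon=h(\bar x)\qquad\text{for all }\bar x\in X .$$

**Definition 2.3** (Refs. 1, 3). A convex set $M$ with $0\in\bar M$ is a *$k$-simplicial approximation* to $S$ if, for all $x_1,\dots,x_l\in M$ with $l\le k$ and all $\sigma>0$, there are $\alpha>1/\sigma$ and a continuous $\zeta:\Delta_l\to S$ such that
$$\Big|\alpha\zeta(t)-\sum t_ix_i\Big|<\sigma\qquad\text{for all }t\in\Delta_l .$$
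If this is required only for affinely independent points, we obtain Halkin's *$k$-convex approximation*.

By a *polytope* we mean a bounded set
$$P=\{z\in R^d:\langle n_j,z\rangle\le1\text{ for }j\in J\},$$
where $J$ is finite and $n_j\ne0$. Its vertex set is $V$, the number of vertices is $f$, and $J(z)=\{j:\langle n_j,z\rangle=1\}$. We allow $d=0$, in which case $J=\emptyset$ and $f=1$.

**Definition 2.4.** A family $\{A_j:j\in J\}$ is a *$P$-approximation* to $E\subset X$ if there is a continuous map $\Phi$ from a neighborhood of $0$ into $R^d$ such that $\Phi^{-1}(0)\subset E$ and each $A_j$ is an interior convex approximation to $\{x:\langle n_j,\Phi(x)\rangle\ge0\}$.

When $P=[-1,1]^q$, this means that we are given one convex approximation of each of the two sides of each equation $\Phi_i=0$.

Let $\Theta$ be a nonempty compact metric space. For $\theta\in\Theta$, let $M_\theta\subset X$ be convex, with $0\in\bar M_\theta$. A *selection* is a continuous map $\xi:\Theta\to X$ with $\xi(\theta)\in M_\theta$ whose range lies in a compact convex set. We call $\{M_\theta\}$ a *convex family* if, for every $\theta$, each point of $M_\theta$ is the value at $\theta$ of a selection. A single convex set with $0$ in its closure is such a family. For $K\subset X$ and $\sigma>0$, put
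$$[K]_\sigma=\{x:\operatorname{dist}(\alpha x,K)<\sigma\text{ for some }\alpha>1/\sigma\}.$$

**Definition 2.5.** A convex family $\{M_\theta\}$ is a *$k$-essential approximation* to $S$ if the following holds. Let $l\le k$, let $K_1,\dots,K_l$ be compact convex sets each of which meets every $M_\theta$, and let $\sigma>0$. Put
$$K(t)=\sum t_iK_i,\qquad T=\{(t,x)\in\Delta_l\times S:\ x\in[K(t)]_\sigma\}.$$
Then, for every continuous $g:T\to\Delta_l$, there is a point $(t,x)\in T$ with $g(t,x)=t$.

In particular, $T$ must be nonempty. We call $k$ the *order* of the approximation.

**Theorem 2.1.** Let $\mu,m\ge0$, and let $P$ be a polytope with $f$ vertices. Suppose that

(i) $S_{-\mu}\cap\dots\cap S_m\cap E\cap S=\emptyset$;

(ii) $\Omega_i$ is an interior convex approximation to $S_i$ for $i=-\mu,\dots,0$;

(iii) $\Omega_i$ is a tangent approximation to $S_i$ for $i=1,\dots,m$;

(iv) $\{A_j:j\in J\}$ is a $P$-approximation to $E$;

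(v) $\{M_\theta\}$ is an $(f+m)$-essential approximation to $S$.

Then there are $\theta\in\Theta$ and a vertex $p$ of $P$ such that the family
$$\Omega_{-\mu},\dots,\Omega_m,\qquad A_j\ \ (j\in J(p)),\qquad M_\theta \tag{1}$$
is separated.

**Theorem 2.2.** Let $P\subset R^d$ be any polytope, let $m\ge0$, and suppose that $k=f+m-1\ge1$. In $X=R^{1+d+m}$, there are data satisfying (i)–(iv), with $\Phi$ Lipschitz and $S$ compact, and there is an open convex cone $M$ with the following properties. The cone $M$ is a $k$-simplicial, hence $k$-essential, approximation to $S$, and none of the families (1) with $M_\theta=M$ is separated.

**Theorem 2.3.** Let $\{M_\theta\}$ be a convex family in $X$, let $S\subset X$, and let $k\ge1$. The following statements are equivalent:

(a) $\{M_\theta\}$ is a $k$-essential approximation to $S$.

(b) For every $n\ge0$, the conclusion of Theorem 2.1 holds in $X\times R^n$, for the set $S\times R^n$ and the family $\{M_\theta\times R^n\}$, whenever the remaining data satisfy (i)–(iv) and $f+m\le k$.

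If essential approximations of all orders are available, we may approximate every linear combination of the equations directly.

**Corollary 2.1.** Assume (i)–(iii), and let $\{M_\theta\}$ be a $k$-essential approximation to $S$ for every $k$. Let $\Phi$ be a continuous map from a neighborhood of $0$ into $R^d$, $d\ge1$, with $\Phi^{-1}(0)\subset E$. For each unit vector $\nu\in R^d$, let $A_\nu$ be an interior convex approximation to $\{\langle\nu,\Phi\rangle\ge0\}$. Suppose that $\{(\nu,x):x\in A_\nu\}$ is open in the product of the unit sphere with $X$. Then the family $\Omega_{-\mu},\dots,\Omega_m,A_\nu,M_\theta$ is separated for some $\nu$ and $\theta$.

Halkin's Theorem 2.1 is the case in which $d=0$, $E=X$, and the family consists of one $(m+1)$-convex approximation $M$. Indeed, Lemma 3.3 gives (v) if $\dim M\ge m$, while Lemma 4.2 gives separation at once if $\dim M<m$. Even for $d=0$, our theorem is strictly more general (Example 3.1), and it applies to the multicones of Refs. 9–10 (Lemma 3.4).

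When $P$ is a simplex, the order is $d+m+1$, which is what Halkin needs for $d+m$ differentiable equations. When $P=[-1,1]^q$, the order is $2^q+m$. This exponential growth cannot be avoided even for the multiplier rule with Clarke's generalized gradients (Remark 6.1). In Corollary 2.1, no finite order suffices when $d\ge2$ (Remark 6.2).

## 3. Properties of the Approximations

The first two lemmas are used in the proof of Theorem 2.1. The other two supply essential approximations. We use the fact that a continuous map from a closed subset of a metric space into $\Delta_l$ extends to the whole space, by Tietze's theorem followed by a projection.

**Lemma 3.1.** Let $K\subset X$ be compact.

(a) If $K$ lies in an interior convex approximation to $S$, then $[K]_\sigma\subset S$ for all small $\sigma$.

(b) Let $\varphi,h$ be as in Definition 2.2, and let $\eta>0$. For all small $\sigma$, the relations $\alpha>1/\sigma$ and $\operatorname{dist}(\alpha x,K)<\sigma$ imply $|\alpha\varphi(x)-h(\alpha x)|<\eta$.

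**Proof.** Otherwise, there are counterexamples $x_n,\alpha_n$ with $\alpha_n\to\infty$ and $\operatorname{dist}(\alpha_nx_n,K)\to0$. A subsequence of $\alpha_nx_n$ converges to some $\bar x\in K$. This contradicts Definition 2.1 or 2.2 at $\bar x$. ∎

**Lemma 3.2.** Let $\{M_\theta\}$ be a convex family, let $W$ be open and convex, and let $h:X\to R^m$ be continuous and linear. Suppose that $0\in\operatorname{int}h(W\cap M_\theta)$ for every $\theta$; for $m=0$, this means $W\cap M_\theta\ne\emptyset$. Then there is an $r>0$ such that, whenever $|w|\le r$, the set $W\cap h^{-1}(w)$ contains a compact convex set meeting every $M_\theta$.

**Proof.** Fix $\theta_0$. Choose $m+1$ points of $W\cap M_{\theta_0}$ whose images span a simplex with $0$ in its interior, and let $\xi_0,\dots,\xi_m$ be selections through them. For $\theta$ in an open neighborhood $N$ of $\theta_0$, the points $\xi_l(\theta)$ lie in $W$, and their images span a simplex containing a fixed ball $|w|\le r_N$. The barycentric coordinates $c_l(\theta)$ of such a $w$ are continuous on $N$, and
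$$\sum c_l(\theta)\xi_l(\theta)\in W\cap M_\theta\cap h^{-1}(w).$$

Cover $\Theta$ by finitely many sets $N$, and let $r$ be the least $r_N$. For $|w|\le r$, a partition of unity gives a continuous $\xi$ with $\xi(\theta)\in W\cap M_\theta\cap h^{-1}(w)$ for all $\theta$. Its range lies in the convex hull of finitely many compact convex sets. Hence $K=\overline{\operatorname{co}}\,\xi(\Theta)$ is compact, and it lies in $h^{-1}(w)$. The sum of the compact set $\xi(\Theta)$ and a small ball about $0$ lies in $W$. By convexity, the same is true of $\operatorname{co}\xi(\Theta)$, so $K\subset W$. ∎

**Lemma 3.3.** A $k$-simplicial approximation is $k$-essential. A $k$-convex approximation $M$ with $\dim M\ge k-1$ is $k$-simplicial.

**Proof.** Given $K_i$, $\sigma$, and $g$, choose $x_i\in K_i\cap M$ and take $\zeta$ from Definition 2.3. Then $(t,\zeta(t))\in T$ for all $t$, and Brouwer's theorem gives a fixed point of $t\mapsto g(t,\zeta(t))$.

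For the second assertion, let $x_1,\dots,x_l\in M$ with $l\le k$, and choose affinely independent $y_1,\dots,y_l\in M$. The points $(1-\epsilon)x_i+\epsilon y_i$ are affinely independent for all but finitely many $\epsilon$. It suffices to apply the hypothesis to them, with $\epsilon$ small and $\sigma/2$ in place of $\sigma$. ∎

Following Refs. 9–10, call a set-valued map *approximable* if, over each compact subset $D$ of its domain, its graph is compact and every neighborhood of this graph contains the graph of a continuous map on $D$.

**Lemma 3.4.** Let $X$ be complete, let $\Gamma\subset R^N$ be a convex cone containing $0$, and let $\Lambda$ be a nonempty compact set of linear maps $R^N\to X$. Suppose that, for each $\eta>0$, there are $\epsilon\in(0,\eta)$ and an approximable map $F$ on $\{\gamma\in\Gamma:|\gamma|\le\epsilon\}$ whose values consist of pairs $(L,e)$ with
$$\operatorname{dist}(L,\Lambda)\le\eta,\qquad |e|\le\eta\epsilon,\qquad L\gamma+e\in S .$$
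Then $\{L\Gamma:L\in\Lambda\}$ is a $k$-essential approximation to $S$ for every $k$.

This hypothesis is satisfied by the AGDQ and QDQ approximating multicones at $0$ of Refs. 9–10.

**Proof.** The maps $L\mapsto L\gamma$ are selections, since closed convex hulls of compact sets are compact in $X$. Let $K_1,\dots,K_l$, $\sigma$, and $g$ be given. For every $L\in\Lambda$ and every $i$, some point of $\Gamma$ is mapped by $L$ into $K_i$. A finite partition of unity therefore gives an open set $O\supset\Lambda$, a compact convex $\Gamma_0\subset\Gamma$ containing $0$, and continuous maps $\gamma_i:O\to\Gamma_0$ such that
$$\operatorname{dist}(L\gamma_i(L),K_i)<\sigma/2\qquad(L\in O).$$

Let $\rho>0$ bound the norms in $\Gamma_0$. Choose $\eta$ so small that the closed $\eta$-neighborhood of $\Lambda$ lies in $O$, $\rho\eta<\sigma/2$, and $\eta<\rho\sigma$. Take the corresponding $\epsilon$ and $F$, and put $\alpha=\rho/\epsilon>1/\sigma$ and $D=\alpha^{-1}\Gamma_0$. Let $Y$ be the graph of $F$ over $D$, and let
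$$Z=\Big\{(t,\gamma,L,e)\in\Delta_l\times Y:\ \alpha\gamma=\sum t_i\gamma_i(L)\Big\}.$$
This set is compact. On it, $\operatorname{dist}(\alpha(L\gamma+e),K(t))<\sigma/2+\rho\eta<\sigma$, so $(t,L\gamma+e)\in T$. Extend $g(t,L\gamma+e)$ from $Z$ to a continuous $\Delta_l$-valued map $G$ of all quadruples.

Choose continuous maps $(L_n,e_n):D\to O\times X$ whose graphs lie within $1/n$ of $Y$. By Brouwer's theorem on $\Delta_l\times D$, the system
$$t=G(t,\gamma,L_n(\gamma),e_n(\gamma)),\qquad \alpha\gamma=\sum t_i\gamma_i(L_n(\gamma))$$
has a solution. A subsequence of the resulting quadruples converges to a point of $Z$, at which $g(t,L\gamma+e)=t$. ∎

**Example 3.1.** In $\mathbb C^2=R^4$, let $S=\{(u^2,u^3):u\in\mathbb C\}$ and $M=\mathbb C\times\{0\}$.

The set $M$ is not a $3$-convex approximation to $S$. Take a triangle in $M$ containing the disc of radius $2$ about $0$, and take $\sigma=1$. A continuous $\zeta$ has the form $(u^2,u^3)$ with $u$ continuous. On the boundary of the triangle, $\alpha u^2$ would have winding number $1$ about $0$, whereas this number is even.

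However, $M$ is $k$-essential for every $k$. Choose $(x_i,0)\in K_i$. For large $\alpha$, each point of the compact set $Z=\{(t,u):\alpha u^2=\sum t_ix_i\}$ satisfies $(t,(u^2,u^3))\in T$. Extend $g(t,(u^2,u^3))$ from $Z$ to $G:\Delta_l\times\mathbb C\to\Delta_l$. Let $\Pi$ be the nearest-point projection of the affine hull of $\Delta_l$ onto $\Delta_l$, and fix $t^0\in\Delta_l$. The map
$$(t,u)\mapsto\Big(t-G(\Pi t,u),\ \alpha u^2-\sum(\Pi t)_ix_i\Big)$$
differs by a bounded map from $(t-t^0,\alpha u^2)$, which is proper and has degree $2$. It therefore has a zero, and this zero is the required coincidence.

## 4. Three Separation Lemmas

**Lemma 4.1** (Ref. 1, Lemma 4.2). Consider two or more convex sets, finite in number, each having $0$ in its closure and all but at most one open. They are separated if and only if they have no common point.

**Lemma 4.2.** Let $B_1,\dots,B_r$, $r\ge1$, be open convex sets and let $M$ be convex, all with $0$ in their closures. Let $h=(h_1,\dots,h_m)$ consist of nonzero continuous linear functionals. If the family $B_1,\dots,B_r,\ker h_1,\dots,\ker h_m,M$ is not separated, then
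$$0\in\operatorname{int}h(B_1\cap\dots\cap B_r\cap M).$$

**Proof.** The argument is that of Ref. 1, Section 5. The set $C=B_1\cap\dots\cap B_r\cap M$ is nonempty by Lemma 4.1. If the assertion fails, there is a $\lambda\ne0$ with $\langle\lambda,h\rangle\ge0$ on $C$.

If $\langle\lambda,h\rangle=0$ identically, the functionals $\lambda_ih_i$, completed by zeros, separate the family. Otherwise, Lemma 4.1 separates $B_1,\dots,B_r,M$ and the half-space $\{\langle\lambda,h\rangle<0\}$. The functional attached to this half-space has the form $c\langle\lambda,h\rangle$. Replacing it by the functionals $c\lambda_ih_i$, we again separate the family. ∎

**Lemma 4.3** (Ref. 1, Lemma 4.1, with signs reversed). Let $h$ be continuous and convex, with $h(0)=0$ and $\{h<0\}\ne\emptyset$. If a nonzero continuous linear functional $\omega$ is nonnegative on $\{h<0\}$, then $-\omega=\lambda l$, where $\lambda>0$ and $l$ is a continuous linear functional with $l\le h$.

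## 5. Proof of Theorem 2.1

For $i=1,\dots,m$, take $\varphi_i,h_i$ from Definition 2.2, and put $\varphi=(\varphi_1,\dots,\varphi_m)$ and $h=(h_1,\dots,h_m)$. Let $U$ be a ball about $0$ on which $\varphi$ and $\Phi$ are defined. Write
$$B=\Omega_{-\mu}\cap\dots\cap\Omega_0,\qquad B_p=B\cap\bigcap_{j\in J(p)}A_j .$$
If none of the families (1) is separated, Lemma 4.2 gives
$$0\in\operatorname{int}h(B_p\cap M_\theta)\qquad\text{for all }p\in V,\ \theta\in\Theta. \tag{2}$$
Theorem 2.1 is thus a consequence of the next statement.

**Proposition 5.1.** If (ii)–(v) and (2) hold, then $S_{-\mu}\cap\dots\cap S_m\cap E\cap S\ne\emptyset$.

**Proof.** *Step 1: choice of $f+m$ sets.* Fix $p_0\in V$. Let $Q\subset R^m$ be a small $m$-simplex with vertices $w_0,\dots,w_m$ satisfying $\sum w_l=0$. It contains a ball $|w|\le r'$ with $r'>0$. Lemma 3.2 gives compact convex sets
$$K_p\subset B_p\cap h^{-1}(0)\quad(p\ne p_0),\qquad H_l\subset B_{p_0}\cap h^{-1}(w_l)\quad(l=0,\dots,m),$$
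each of which meets every $M_\theta$. These are the $f+m$ sets to which (v) will be applied. Let $\Delta$ be the corresponding simplex, with coordinates $t_p$ and $t_l$, and let $K(t)=\sum_{p\ne p_0} t_pK_p+\sum_l t_lH_l$.

Define two auxiliary sets,
$$H=\operatorname{co}\bigcup H_l,\qquad K_{p_0}=\frac1{m+1}\sum H_l\subset B_{p_0}\cap h^{-1}(0).$$
By compactness, there is a $\delta\in(0,1)$ such that
$$C_p=(1-\delta)K_p+\delta H\subset B_p\qquad\text{for every }p\in V.$$

*Step 2: an embedding of $P\times Q$ in $\Delta$.* A triangulation of $P$ without new vertices gives continuous functions $\beta_p\ge0$ on $P$ with $\sum\beta_p(z)=1$ and $\sum\beta_p(z)p=z$. Since $\langle n_j,p\rangle\le1$ for every vertex,
$$j\in J(z)\ \text{ and }\ \beta_p(z)>0\quad\Longrightarrow\quad j\in J(p). \tag{3}$$
Let $\gamma_l(w)$ be the barycentric coordinates in $Q$. Define $s:P\times Q\to\Delta$ by
$$s_p=(1-\delta)\beta_p(z)\quad(p\ne p_0),\qquad s_l=\frac{(1-\delta)\beta_{p_0}(z)}{m+1}+\delta\gamma_l(w).$$
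With $\Pi_P$ and $\Pi_Q$ denoting nearest-point projections, $s$ has the continuous left inverse
$$\pi(t)=\Big(\Pi_P\Big(p_0+\frac1{1-\delta}\sum_{p\ne p_0}t_p(p-p_0)\Big),\ \Pi_Q\Big(\frac1\delta\sum_l t_lw_l\Big)\Big).$$
Since all the sets involved are convex,
$$K(s(z,w))=(1-\delta)\sum_{p\in V}\beta_p(z)K_p+\delta\sum_l\gamma_l(w)H_l\subset\sum_{p\in V}\beta_p(z)C_p .$$

Hence $h=\delta w$ on $K(s(z,w))$, and this set lies in the compact set $\operatorname{co}\bigcup_pC_p\subset B$. If $j\in J(z)$, then by (3) it also lies in the compact set $\operatorname{co}\bigcup\{C_p:j\in J(p)\}\subset A_j$.

We apply Lemma 3.1 to these finitely many compact sets. It gives a $\sigma>0$ such that $[K(t)]_\sigma\subset U$ for all $t\in\Delta$, and such that the relations $\alpha>1/\sigma$ and $\operatorname{dist}(\alpha x,K(s(z,w)))<\sigma$ imply
$$x\in S_{-\mu}\cap\dots\cap S_0,\qquad \langle n_j,\Phi(x)\rangle\ge0\ \ (j\in J(z)),\qquad|\alpha\varphi(x)-\delta w|<\delta r'. \tag{4}$$

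*Step 3: the coincidence.* Form $T$ as in Definition 2.5. For $(t,x)\in T$, write $(z,w)=\pi(t)$ and put
$$g(t,x)=s\big(\Pi_P(z-\Phi(x)),\ \Pi_Q(w-\varphi(x))\big).$$
By (v), $g(t,x)=t$ at some point of $T$. Applying $\pi$ to this equation, we obtain
$$z=\Pi_P(z-\Phi(x)),\qquad w=\Pi_Q(w-\varphi(x)),\qquad t=s(z,w).$$
In particular, $x\in S$, and (4) holds for some $\alpha$.

The vector $-\Phi(x)$ is normal to $P$ at $z$, so it equals $\sum_{j\in J(z)}c_jn_j$ with $c_j\ge0$. By (4),
$$-|\Phi(x)|^2=\sum c_j\langle n_j,\Phi(x)\rangle\ge0 .$$
Thus $\Phi(x)=0$ and $x\in E$.

The vector $-\varphi(x)$ is normal to $Q$ at $w$. By (4), the point $w'=w-\alpha\varphi(x)/\delta$ belongs to $Q$. Therefore
$$0\ge\langle-\varphi(x),w'-w\rangle=\alpha|\varphi(x)|^2/\delta .$$
Thus $\varphi(x)=0$ and $x\in S_1\cap\dots\cap S_m$. Together with (4), this shows that $x$ belongs to all the sets. ∎

**Proof of Corollary 2.1.** Suppose that none of the families is separated. By Lemmas 4.2 and 3.2, for each $\nu$ there are $m+1$ compact subsets of $B\cap A_\nu$, each meeting every $M_\theta$, on which $h$ takes constant values spanning a simplex with $0$ in its interior. These sets remain in $A_{\nu'}$ for all $\nu'$ in an open neighborhood $N_\nu$ of $\nu$.

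Choose $\eta\in(0,1)$ such that each closed $\eta$-ball of the sphere lies in some $N_\nu$. Let $\{n_j\}$ be a finite $\eta$-net of the sphere. The corresponding set $P$ satisfies $|z|(1-\eta^2/2)\le1$ for $z\in P$, so it is a polytope. If $p\in V$ and $j\in J(p)$, then
$$\langle n_j,p/|p|\rangle=1/|p|\ge1-\eta^2/2,$$
that is, $|n_j-p/|p||\le\eta$. Hence all the $n_j$ with $j\in J(p)$ lie in a single $N_\nu$. It follows that (2) holds for the $P$-approximation $\{A_{n_j}\}$, and Proposition 5.1 contradicts (i). ∎

## 6. Proofs of Theorems 2.2 and 2.3

**Proof of Theorem 2.2.** Write $x=(a,z,w)\in R\times R^d\times R^m$. Since vertices are extreme points, compactness gives a $c\in(0,1)$ with the following property:

(∗) If a probability vector on $V$ has barycenter $cp$, where $p\in V$, then its weight at $p$ exceeds $1/2$.

Choose a $C^1$ curve $Y:R\to cP$ with bounded derivative, such that $Y'(\tau)\to0$ as $\tau\to+\infty$ and such that, for each $p\in V$, we have $Y=cp$ on arbitrarily long intervals tending to $+\infty$. For instance, let $Y$ visit the points $cp$ cyclically, the $n$th stay and the $n$th passage each lasting a time $n$. Define
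$$\Phi(a,z,w)=z-aY(-\log|a|),\qquad\Phi(0,z,w)=z .$$
The derivative of $aY(-\log|a|)$ is $Y-Y'$, so $\Phi$ is Lipschitz. Take $\mu=0$, $E=\Phi^{-1}(0)$, and
$$S_0=\Omega_0=\{a>0\},\qquad S_i=\Omega_i=\{w_i=0\}\quad(i=1,\dots,m),$$
$$A_j=\{a>0,\ \langle n_j,z\rangle>ca\},\qquad M=\{a>0,\ z/a\in\operatorname{int}P\}.$$
Each $A_j$ is a nonempty open convex cone on which $\langle n_j,\Phi\rangle>0$. Thus (ii)–(iv) hold.

Let $p\in V$ and $c<c'<1$. The point $(1,c'p,0)$ belongs to every member of the family (1). Suppose that functionals separate this family. They are nonnegative at this point and have sum zero, so they all vanish there. Those attached to the open sets are then identically zero. The remaining ones are multiples of $w_1,\dots,w_m$ with sum zero, so they also vanish. Hence (1) is not separated.

It remains to construct $S$. Call a $k$-tuple of points $x^i=(a^i,z^i,w^i)\in M$ *regular* if $w^1,\dots,w^k$ span $R^m$. Since $k\ge m$, regular tuples are dense in $M^k$. We claim that the convex hull of a regular tuple misses the ray through $(1,cp,0)$ for at least one $p\in V$.

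Otherwise, for every $p$, there is a $b^p\in\Delta_k$ with
$$(1,cp,0)=\sum_ib^p_i\,x^i/a^i .$$
The $f$ vectors $b^p$ lie in the space $\{b\in R^k:\sum b_iw^i/a^i=0\}$, whose dimension is $k-m=f-1$. With $\beta_p$ as in Section 5, consider the linear map
$$b\mapsto\Big(\sum_ib_i\,\beta_{p'}(z^i/a^i)\Big)_{p'\in V}.$$
It sends $b^p$ to a probability vector with barycenter $cp$. By (∗), these $f$ images form a strictly diagonally dominant matrix. The vectors $b^p$ are therefore linearly independent, a contradiction.

Given a regular tuple, take the vertex $p$ provided by the claim. There are arbitrarily large $\alpha$ such that $Y(-\log(a/\alpha))=cp$ for $\min a^i\le a\le\max a^i$. For these $\alpha$, the set $\alpha^{-1}\operatorname{co}\{x^i\}$ contains no point with $\Phi=0$ and $w=0$.

Now take a sequence of regular tuples $(x^i_n)$ each of whose tails is dense in $M^k$. Choose such values $\alpha_n>n$, so large that $\alpha_n^{-1}\operatorname{co}\{x^i_n\}$ lies within $1/n$ of the origin. The set
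$$S=\{0\}\cup\bigcup_n\alpha_n^{-1}\operatorname{co}\{x^1_n,\dots,x^k_n\}$$
is compact, and (i) holds because $0\notin S_0$. The maps $t\mapsto\alpha_n^{-1}\sum t_ix^i_n$ and their restrictions to faces show that $M$ is a $k$-simplicial approximation to $S$. ∎

**Remark 6.1.** In this example, $0$ minimizes $-a$ subject to $\Phi=0$, $w=0$, and $x\in S$. Since $Y'\to0$, every element of Clarke's generalized Jacobian of $\Phi$ at $0$ has the form $x\mapsto z-ay$ with $y\in cP$. When $P$ is a cube, the same is true of every choice of generalized gradients of the components of $\Phi$. Suppose that $\lambda_0\ge0$ and
$$-\lambda_0a+\langle\nu,z-ay\rangle+\langle\lambda,w\rangle\ge0\quad\text{on }M.$$
Evaluation at the interior point $(1,y,0)$ gives $\lambda_0=0$, and then $\nu=0$ and $\lambda=0$. Thus even the rule with generalized gradients fails at order $2^q+m-1$.

**Remark 6.2.** In the same example, the sets $A_\nu=\{a>0,\ \langle\nu,z\rangle>ca\max_P\langle\nu,\cdot\rangle\}$ satisfy the requirements of Corollary 2.1. Each contains a point $(1,c'p,0)$, so the conclusion of the corollary fails. When $d\ge2$, the number $f$ may be arbitrarily large, and hence no finite order suffices there.

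Moreover, if $f\ge d+3$, then $k\ge\dim X+1$, so $M$ is $l$-convex in Halkin's sense for every $l$. The dimension condition in Lemma 3.3 therefore cannot be omitted.

**Proof of Theorem 2.3.** We use the maximum of the two norms on product spaces.

(a)⇒(b). By Theorem 2.1, it suffices to show that the convex family $\{M_\theta\times R^n\}$ is a $k$-essential approximation to $S\times R^n$. Let $\tilde K_1,\dots,\tilde K_l$ and $\sigma$ be given, with associated set $\tilde T$. Let $K_i$ be the projections of $\tilde K_i$ on $X$, with associated set $T$.

For $(t,x)\in T$, the set of $u$ such that $(x,u)\in[\tilde K(t)]_\sigma$ is nonempty. It is convex, because $[K]_\sigma$ is convex whenever $K$ is. For fixed $u$, the condition is open in $(t,x)$. A partition of unity on the metric space $T$ thus gives a continuous $u(t,x)$ with $(t,x,u(t,x))\in\tilde T$. Given a continuous $\tilde g:\tilde T\to\Delta_l$, we apply (a) to $\tilde g(t,x,u(t,x))$ and obtain a coincidence.

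(b)⇒(a). Suppose that $K_1,\dots,K_l$, $\sigma$, and $g:T\to\Delta_l$ violate Definition 2.5. We construct a counterexample to (b) with $n=l$ and $\mu=m=0$.

*Step 1: extension of $g$.* For $b=(t_b,x_b)\in T$, let $c_b=|g(b)-t_b|>0$. Choose $r_b\in(0,c_b/4)$ such that $|g-g(b)|<c_b/4$ at the points of $T$ within $2r_b$ of $b$. Let $O\subset\Delta_l\times X$ be the union of the open balls with centers $b$ and radii $r_b$. With a locally finite partition of unity $\{\chi_b\}$ subordinate to these balls, put $g^*=\sum\chi_b\,g(b)$ on $O$.

At a point $(t,x)\in O$, choose among the indices with $\chi_b(t,x)>0$ one, say $b$, of largest radius. The other such indices lie within $2r_b$ of $b$. Hence $|g^*(t,x)-g(b)|<c_b/4$ and $|t-t_b|<c_b/4$, which gives $g^*(t,x)\ne t$. Define
$$\Psi(t,x)=\min\{1,\operatorname{dist}((t,x),O^c)\}\,(g^*(t,x)-t)$$
on $O$, and $\Psi=0$ elsewhere. The map $\Psi$ is continuous and bounded on $\Delta_l\times X$, and it takes values in $Z=\{v\in R^l:\sum v_j=0\}$. It has no zero on $T$, and
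$$\Psi_j(t,x)\ge0\quad\text{whenever }t_j=0. \tag{5}$$

*Step 2: the constraints.* Identify $Z$ isometrically with $R^{l-1}$, and let $P=\{v\in Z:v_j\le1\text{ for all }j\}$. This is a simplex with $l$ vertices, and its $i$th vertex has $J(p)=\{j:j\ne i\}$. If $l=1$, we take $J=\emptyset$.

Let $\rho$ bound the norms in $\bigcup K_i$. Choose $\eta>0$ with $l\eta<1$ and $2l\eta\rho<\sigma/2$. For $u\in R^l$, put
$$\kappa_j(u)=\max\Big\{0,\ u_j-\eta\sum_i u_i\Big\},\qquad\kappa=\sum\kappa_j,\qquad r(u)=(\kappa_1,\dots,\kappa_l)/\kappa .$$
Let $\Phi(x,u)=\kappa(u)\Psi(r(u),x)$ if $\kappa(u)>0$, and let $\Phi(x,u)=0$ otherwise. The map $\Phi$ is continuous because $\Psi$ is bounded. By (5), $\Phi_j\ge0$ on the open half-space
$$A_j=\Big\{(x,u):u_j<\eta\sum_i u_i\Big\}.$$
Hence $\{A_j\}$ is a $P$-approximation to $E=\Phi^{-1}(0)$. Further, the set
$$\Omega_0=\Big\{(x,u):\text{all }u_i>0,\ \operatorname{dist}\Big(x,\sum u_iK_i\Big)<\frac\sigma2\sum u_i\Big\}$$
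is an open convex cone. It is an interior convex approximation to $S_0=\Omega_0\cap\{\sum u_i<\sigma\}$.

*Step 3: the intersection is empty.* Let $(x,u)\in S_0$ and $x\in S$. Put $\alpha=1/\sum u_i>1/\sigma$ and $t=\alpha u\in\Delta_l$. We have $0\le t_j-\kappa_j(t)\le\eta$. Consequently, $\kappa(t)\ge1-l\eta>0$ and $\sum|r_j(t)-t_j|\le2l\eta$. Since $r(u)=r(t)$, we obtain
$$\operatorname{dist}(\alpha x,K(r(u)))<\sigma/2+2l\eta\rho<\sigma .$$
Thus $(r(u),x)\in T$, and $\Phi(x,u)\ne0$. This proves (i).

*Step 4: no family is separated.* Given $\theta$ and $i$, choose $x\in K_i\cap M_\theta$. Let $u_i=1$, and let the other coordinates of $u$ be small and positive. Then $(x,u)$ belongs to $\Omega_0$, to $M_\theta\times R^l$, and to $A_j$ for every $j\ne i$. By Lemma 4.1, these sets are not separated. Since $f+m=l\le k$, statement (b) fails. ∎

## 7. An Abstract Maximum Principle

Let $\varphi_{-\mu},\dots,\varphi_m,\psi_1,\dots,\psi_q$ be real functions on $X$, and let $L\subset X$. Suppose that $\hat x$ minimizes $\varphi_0$ subject to
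$$\varphi_i\le0\ \ (i<0),\qquad\varphi_i=0\ \ (i>0),\qquad\psi_j=0\ \ (j=1,\dots,q),\qquad x\in L .$$
Following Pshenichnyi, we call a continuous convex function $h$ with $h(0)=0$ an *upper convex approximation* of $\varphi$ if
$$\limsup_{y\to x,\ \epsilon\to0+}\frac{\varphi(\hat x+\epsilon y)-\varphi(\hat x)}\epsilon\le h(x)\qquad\text{for all }x\in X.$$
We make four assumptions:

(a) For $i\le0$, $h_i$ is an upper convex approximation of $\varphi_i$.

(b) For $i>0$, $\varphi_i$ is continuous near $\hat x$ and has the Hadamard derivative $h_i$ at $\hat x$.

(c) Each $\psi_j$ is continuous near $\hat x$, and $G_j^+,G_j^-$ are upper convex approximations of $\psi_j,-\psi_j$, respectively.

(d) $\{M_\theta\}$ is a $(2^q+m)$-essential approximation to $L-\hat x$.

**Theorem 7.1.** Under these assumptions, there exist $\theta\in\Theta$, signs $s_1,\dots,s_q$, numbers $\lambda_i,\nu_j$ not all zero, and continuous linear functionals $l_i,l'_j$ such that

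(α) $\sum_i\lambda_il_i(x)+\sum_j\nu_jl'_j(x)\ge0$ for all $x\in M_\theta$;

(β) $\lambda_i\ge0$ for $i\le0$, and $\nu_j\ge0$ for all $j$;

(γ) $\lambda_i\varphi_i(\hat x)=0$ for $i<0$;

(δ) $l_i\le h_i$ for $i\le0$, $l_i=h_i$ for $i>0$, and $l'_j\le G_j^{s_j}$ for all $j$.

**Proof.** Every upper convex approximation has a continuous linear minorant, which we use whenever the corresponding multiplier is zero. Call $i\le0$ *active* if $i=0$ or $\varphi_i(\hat x)=0$.

Suppose first that $h_i\ge0$ for an active $i$, or that $h_i=0$ for some $i>0$, or that some $G_j^\pm\ge0$. Give this function the multiplier $1$ and the functional $0$, and set all other multipliers equal to zero. The conclusion then holds, so we exclude these cases.

Let $S_0=\{x:\varphi_0(\hat x+x)<\varphi_0(\hat x)\}$. For $i\ne0$, let $S_i$ be the set of $x$ such that $\hat x+x$ satisfies the $i$th constraint. Put $\Omega_i=\{h_i<0\}$ for active $i$, $\Omega_i=X$ for inactive $i<0$, and $\Omega_i=\ker h_i$ for $i>0$. Hypotheses (ii) and (iii) follow from (a) and (b).

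Let $P=[-1,1]^q$, with normals $\pm e_j$, and put $\Phi(x)=-(\psi_1,\dots,\psi_q)(\hat x+x)$. By (c), the sets $\{G_j^\pm<0\}$ form a $P$-approximation to $E=\Phi^{-1}(0)$. With $S=L-\hat x$, optimality gives (i), and (d) gives (v).

Theorem 2.1 yields a parameter $\theta$, a vertex $p=(s_1,\dots,s_q)$, and separating functionals. The functional attached to an inactive constraint is zero. For $i>0$, the one attached to $\Omega_i$ has the form $-\lambda_ih_i$. By Lemma 4.3, those attached to the active sets $\Omega_i$ and to $\{G_j^{s_j}<0\}$ have the forms $-\lambda_il_i$ and $-\nu_jl'_j$, with (β) and (δ) satisfied. The functional attached to $M_\theta$ is then the left side of (α). If all the multipliers vanished, all the separating functionals would vanish. ∎

For $q=0$, we recover the abstract maximum principle of Ref. 1, up to its sign convention. If that paper's approximation has dimension less than $m$, Lemma 4.2 replaces Theorem 2.1, as in Section 2.

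For locally Lipschitz functions, the Michel–Penot directional derivatives are upper convex approximations. If $L$ is convex, $L-\hat x$ is a $k$-simplicial approximation to itself for every $k$. Theorem 7.1 then gives Ioffe's rule (Ref. 6), with one Michel–Penot subdifferential for each function.

The freedom to choose $G_j^+$ and $G_j^-$ independently makes Theorem 7.1 strictly sharper than this rule. Consider the minimization of $x_2$ in $R^2$ subject to $x_2+|x_1|=0$. The origin is not optimal, but it satisfies the Michel–Penot and Clarke rules. Theorem 7.1, with $G^+=x_2+|x_1|$, $G^-=-x_2-x_1$, and $M=R^2$, excludes it.

Finally, Remark 6.1 shows that the order $2^q+m$ in (d) cannot be lowered.
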